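\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\X}{\mathcal{X}}

\title{\bf Population Monotonicity in Hypergraph Matching Games\\ and $b$-Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hypergraph matching game the players are the vertices of an edge-weighted hypergraph, and a coalition earns the largest total weight of disjoint edges that it contains.
Xiao and Fang determined when such a game has a population monotonic allocation scheme in the case of graphs.
We solve the problem for all hypergraphs.
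A scheme exists if and only if the edge weights can be divided among the players so that any two intersecting edges are dominated by a matching inside their union.
For a hypergraph given by its list of edges, this yields a strongly polynomial algorithm that decides existence and describes all schemes, with no bound on the edge sizes.
We also allow vertex capacities.
When each edge may be used once, we give an explicit characterization for triangle-free graphs and, more generally, for hypergraphs of girth at least four.
For general graphs with unbounded capacities, deciding existence is coNP-hard, whether or not edges may be repeated.
Finally, deciding the weaker property of total balancedness is coNP-complete already for matching games on graphs with weights $1$ and $2$.

\medskip
\noindent\textbf{JEL Classification:} C71, C78.
\end{abstract}

\section{Introduction}

Hypergraph matching games model markets in which profit is made by teams and can be transferred between players.
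Think of a pool of musicians from which certain duos, trios and quartets can be formed.
The musicians are the vertices of a hypergraph, the possible ensembles are its edges, and the weight of an edge is the fee that the ensemble would earn.
If everybody plays in at most one ensemble, a group of musicians can earn the maximum weight of a matching in the hypergraph that it induces.
When all teams are pairs, this is a \emph{matching game}, and on a bipartite graph it is an \emph{assignment game}.
When player $v$ may join up to $b_v$ teams, it is a \emph{$b$-matching game}.
The algorithmic theory of these games on graphs is surveyed by Benedek et al.~\cite{BBJPY23}.

The best understood way of sharing the profit is the core.
It is non-empty for assignment games, by Shapley and Shubik~\cite{SS71}, and for their capacitated version, by Sotomayor~\cite{Soto92}.
For matching games, non-emptiness can be tested in polynomial time~\cite{DIN99,BKP12}.
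Games on hypergraphs go back to the partitioning games of Kaneko and Wooders~\cite{KW82}.
Here even the profit of one coalition is NP-hard to compute, and Conitzer and Sandholm~\cite{CS06} show that testing the core for non-emptiness is NP-hard as well.

Convexity is a much stronger property, and it is easier to recognize.
Kumabe and Maehara give polynomial tests for hypergraph matching games~\cite{KM20a} and for $b$-matching games~\cite{KM20b}.

Between these two properties lies the existence of a population monotonic allocation scheme (PMAS), introduced by Sprumont~\cite{Spru90}.
Such a scheme shares the profit of every coalition so that nobody loses when new players arrive.
Sprumont, and Norde and Reijnierse~\cite{NR02}, characterize the games with a PMAS by conditions that range over all coalitions.
Immorlica et al.~\cite{IMM08} show that matching games need not have a PMAS even up to a constant factor.
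The work closest to ours is that of Xiao and Fang~\cite{XF22}.
They prove that the matching game on a connected graph with at least one edge has a PMAS exactly when the graph is a double-star whose centers form a dominant pair.
This means that some edge $uv$ meets all edges and weighs at least as much as the heaviest other edge at $u$ and the heaviest other edge at $v$ together.
Solymosi~\cite{Soly22} obtains the bipartite case independently, and shows that in this case every core allocation extends to a PMAS if one does.
Xiao and Fang propose two directions for further work: the games of Kumabe and Maehara, and the total balancedness of matching games.

Our main result extends the theorem of Xiao and Fang from graphs to arbitrary hypergraphs.
We show that only pairs of intersecting edges have to be examined, and that the PMASes are described by a linear system of polynomial size (Theorem~\ref{thm:main}).
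Given the list of edges, one can therefore decide in strongly polynomial time whether a PMAS exists, and whether a given allocation extends to one (Corollary~\ref{cor:algorithm}).
In a connected uniform hypergraph, a PMAS pays only the vertices of one central edge (Corollary~\ref{cor:uniform}), and the double-star theorem follows from this in a few lines.
Examining induced substructures of bounded size, which works for graphs, cannot work once edges of size four are allowed (Proposition~\ref{prop:obstructions}).

We then treat the other questions of Xiao and Fang.
For $b$-matching games without repeated edges, we characterize population monotonicity on all hypergraphs of girth at least four, which include all bipartite graphs (Theorem~\ref{thm:capacities}).
On general graphs with unbounded capacities the problem is coNP-hard, both without and with repeated edges (Theorems~\ref{thm:hard1} and~\ref{thm:hard2}).
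Total balancedness is coNP-complete to decide already for weighted matching games (Theorem~\ref{thm:TB}).

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:PM} proves the characterization for hypergraphs.
Section~\ref{sec:capacities} deals with capacities and Section~\ref{sec:TB} with total balancedness.
Section~\ref{sec:discussion} lists the cases that remain open.

\section{Preliminaries}
\label{sec:prelim}

A \emph{cooperative game} is a pair $\Gamma=(N,\gamma)$, where $N$ is a finite set of players and $\gamma:2^N\to\mathbb{R}$ satisfies $\gamma(\emptyset)=0$.
The games in our proofs all have $\gamma\geq 0$.
For $\bx\in\mathbb{R}^N$ and a coalition $S\subseteq N$, write $\bx(S)=\sum_{i\in S}x_i$.
The \emph{core} consists of the vectors $\bx$ with $\bx(N)=\gamma(N)$ and $\bx(S)\geq\gamma(S)$ for all $S$.
A game is \emph{totally balanced} if its restriction to every non-empty coalition has a non-empty core.

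A \emph{PMAS} is a family $\X=(\bx_S)_{S\subseteq N}$ of vectors $\bx_S=(x_{S,i})_{i\in N}$, with $\bx_S$ vanishing outside $S$, that satisfies
\begin{enumerate}
\item[--] \emph{efficiency}: $\bx_S(S)=\gamma(S)$ for all $S$;
\item[--] \emph{monotonicity}: $x_{S,i}\leq x_{T,i}$ whenever $i\in S\subseteq T$.
\end{enumerate}
A game with a PMAS is \emph{population monotonic}, and we say that $\bx_N$ \emph{extends} to $\X$.
Since $x_{S,i}\geq\gamma(\{i\})\geq0$ for $i\in S$, we have $\boldsymbol{0}\leq\bx_S\leq\bx_T$ coordinatewise whenever $S\subseteq T$.

A \emph{weighted hypergraph} $H=(V,E;w)$ has a set $E$ of non-empty subsets of $V$ as its edges, and a weight $w_e>0$ for each edge $e$.
It is \emph{$r$-uniform} if all edges have size $r$.
The induced hypergraph $H[S]$ has vertex set $S$ and all edges contained in $S$.
A \emph{matching} is a set $M$ of pairwise disjoint edges, and its weight is $w(M)=\sum_{e\in M}w_e$.
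The \emph{hypergraph matching game} $\Gamma_H=(N,\gamma)$ has $N=V$, and $\gamma(S)$ is the maximum weight of a matching in $H[S]$.
In algorithmic statements, $H$ is given by its lists of vertices and edges, with rational weights.

These games are very general.
Call a coalition \emph{essential} if its profit exceeds the total profit of each of its partitions into two or more parts.
A superadditive game in which single players earn $0$ is the hypergraph matching game whose edges are its essential coalitions of size at least two, weighted by their profits.

Given positive integer capacities $(b_v)_{v\in V}$, a \emph{$b$-matching} is a set of edges in which each vertex $v$ is covered at most $b_v$ times.
Replacing matchings by $b$-matchings defines the \emph{$b$-matching game} $\Gamma_{H,b}$; for graphs this is the model of~\cite{Soto92,BKPW18}.
If multisets of edges are allowed, as in~\cite{XLF21}, we speak of the game \emph{with repeated edges}.
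That variant is used only in Theorem~\ref{thm:hard2}.

We will use the following standard bound by marginal contributions.

\begin{lemma}
\label{lem:marginal}
If $\X$ is a PMAS and $R\subseteq S\subseteq T$, then $\bx_S(R)\leq\gamma(T)-\gamma(T\setminus R)$.
\end{lemma}

\begin{proof}
We have $\bx_S(R)\leq\bx_T(R)=\gamma(T)-\bx_T(T\setminus R)$, and $\bx_T(T\setminus R)\geq\bx_{T\setminus R}(T\setminus R)=\gamma(T\setminus R)$.
\end{proof}

\section{Characterizing population monotonicity in hypergraphs}
\label{sec:PM}

Subsection~\ref{subsec:properties} proves three lemmas on dividing the edge weights and on finding optimal matchings.
Subsection~\ref{subsec:obstructions} shows that minimal forbidden structures can be arbitrarily large.
Subsection~\ref{subsec:characterization} gives the characterization and its consequences.
Throughout the section, $H=(V,E;w)$ is an arbitrary weighted hypergraph and $\Gamma_H=(N,\gamma)$.

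\subsection{Fundamental properties}
\label{subsec:properties}

A \emph{split} is a family $p=(\bp_e)_{e\in E}$ of non-negative vectors $\bp_e=(p_{e,i})_{i\in V}$ such that $\bp_e$ vanishes outside $e$ and $\bp_e(e)=w_e$.
We say that $e$ \emph{pays} $p_{e,i}$ to $i$.
For a matching $M$, put $\bp_M=\sum_{e\in M}\bp_e$.
With the convention $\max\emptyset=0$, the disjointness of the edges gives
\begin{equation}
\label{eq:matching}
p_{M,i}=\max_{e\in M}p_{e,i}\quad(i\in V),\qquad \bp_M(V)=w(M).
\end{equation}
A split defines a family $\X^p=(\bx^p_S)_{S\subseteq N}$, in which each player receives the best payment available inside the coalition:
\[
x^p_{S,i}=\max\{p_{e,i}: e\in E,\ e\subseteq S\}.
\]
This family is always monotone, but it need not be efficient.

The first lemma says that every PMAS has this form.
It is a version of Solymosi's observation that a PMAS is determined by its values on essential coalitions~\cite[Proposition~3]{Soly22}.

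\begin{lemma}
\label{lem:split}
Let $\X$ be a PMAS of $\Gamma_H$.
There is a split $p$ such that $\bx_S=\bx^p_S=\bp_M$ for every $S\subseteq N$ and every maximum weight matching $M$ of $H[S]$.
\end{lemma}

\begin{proof}
For each edge $e$ we have $\gamma(e)\geq w_e>0$.
Hence $\bp_e=\frac{w_e}{\gamma(e)}\bx_e$ defines a split, and $\bp_e\leq\bx_e\leq\bx_S$ whenever $e\subseteq S$.
Together with~\eqref{eq:matching}, this gives $\bp_M\leq\bx^p_S\leq\bx_S$.
The first and last of these vectors both have coordinate sum $\gamma(S)$, so all three are equal.
\end{proof}

The main task is to decide which splits make $\X^p$ efficient.
Given a split, we say that a matching $M$ \emph{dominates} an edge $e$ if $\bp_M\geq\bp_e$.
An edge $g$ dominates $e$ if the matching $\{g\}$ does.
The split is \emph{confluent} if, for any two distinct intersecting edges $e$ and $f$, some matching of $H[e\cup f]$ dominates both $e$ and $f$.
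The next lemma uses an uncrossing argument to pass from this condition on pairs to all coalitions.

\begin{lemma}
\label{lem:uncrossing}
If $p$ is a confluent split, then $\X^p$ is a PMAS of $\Gamma_H$.
\end{lemma}

\begin{proof}
Only efficiency has to be proved.
Fix $S\subseteq N$.
Call a set $F$ of edges of $H[S]$ \emph{full} if
\[
\max_{e\in F}p_{e,i}=x^p_{S,i}\qquad\text{for all } i\in V.
\]
The set of all edges of $H[S]$ is full.
Choose a full set $F$ that minimizes $\sum_{e\in F}|e|$.

Suppose that two distinct edges $e,f\in F$ intersect.
Let $M$ be a matching of $H[e\cup f]$ that dominates both, and let $F'=(F\setminus\{e,f\})\cup M$.
The edges of $F'$ lie in $S$.
By~\eqref{eq:matching}, we have $\max_{g\in M}p_{g,i}\geq\max\{p_{e,i},p_{f,i}\}$ for every $i$, so $F'$ is full.
On the other hand,
\[
\sum_{g\in M}|g|\leq|e\cup f|<|e|+|f|,
\]
which contradicts the choice of $F$.

Thus $F$ is a matching and $\bx^p_S=\bp_F$.
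Every matching $M'$ of $H[S]$ satisfies $\bp_{M'}\leq\bx^p_S$, and hence $w(M')\leq w(F)$.
Therefore $\bx^p_S(S)=w(F)=\gamma(S)$.
\end{proof}

To use these lemmas in an algorithm, we need maximum weight matchings of the hypergraphs $H[e\cup f]$.
When the edges are large, finding them is NP-hard.
However, we need them only when a PMAS exists, and then the well-known link between the core and linear programming duality~\cite{DIN99,DINZ00} applies.
We use the theorem of Tardos~\cite{Tard86} that linear programs whose constraint matrix has entries in $\{0,\pm1\}$ can be solved in strongly polynomial time.

\begin{lemma}
\label{lem:oracle}
There is a strongly polynomial algorithm that, given $H$ and $S\subseteq V$, returns a matching of $H[S]$.
If $\Gamma_H$ is population monotonic, the returned matching has maximum weight.
\end{lemma}

\begin{proof}
For $R\subseteq V$, let
\[
\gamma^*(R)=\max\Big\{\sum_{e}w_ez_e:\ z\geq0,\ \sum_{e\ni i}z_e\leq1\text{ for all }i\in R\Big\},
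\]
where $e$ ranges over the edges of $H[R]$.
Start with $M=\emptyset$ and $R=S$.
As long as some edge $e\subseteq R$ satisfies $w_e+\gamma^*(R\setminus e)=\gamma^*(R)$, add one such edge to $M$ and remove its vertices from $R$.
This procedure solves $O(|V||E|)$ linear programs with $0$--$1$ matrices, and it always returns a matching of $H[S]$.

Suppose that $\X$ is a PMAS.
Every edge $e\subseteq R$ has $w_e\leq\gamma(e)\leq\bx_R(e)$.
So every feasible $z$ satisfies
\[
\sum_e w_ez_e\leq\sum_e z_e\,\bx_R(e)\leq\bx_R(R)=\gamma(R).
\]
Since matchings are feasible, $\gamma^*(R)=\gamma(R)$ for all $R$.
The procedure therefore maintains the equation $w(M)+\gamma(R)=\gamma(S)$.
If $\gamma(R)>0$, any edge of a maximum weight matching of $H[R]$ passes the test.
Hence $\gamma(R)=0$ at termination, and $w(M)=\gamma(S)$.
\end{proof}

\subsection{Forbidden structures of unbounded size}
\label{subsec:obstructions}

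Xiao and Fang reach their theorem by excluding small induced subgraphs.
The following family shows that such an approach fails for hypergraphs.

\begin{proposition}
\label{prop:obstructions}
For every $n\geq3$ there is a hypergraph $H$ on $n+2$ vertices, with edges of size at most $4$ and weights in $\{1,2\}$, such that $\Gamma_H$ has no PMAS but $\Gamma_{H[S]}$ has one for every proper subset $S$ of the vertices.
\end{proposition}

\begin{proof}
The vertices are $u,v,1,\dots,n$.
The edges of weight $1$ are $\{u,1\}$, $\{v,n\}$ and $\{u,v,i\}$ for $1\leq i\leq n$.
The edges of weight $2$ are $\{u,v,i,j\}$ for $|i-j|\geq2$.

Suppose that there is a PMAS, and take $p$ from Lemma~\ref{lem:split}.
Each of the coalitions $\{u,v,1\}$, $\{u,v,n\}$ and $\{u,v,i,i+1\}$ has profit $1$, so each edge inside it forms a maximum weight matching.
Hence
\[
\bp_{\{u,1\}}=\bp_{\{u,v,1\}}=\bp_{\{u,v,2\}}=\dots=\bp_{\{u,v,n\}}=\bp_{\{v,n\}}.
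\]
This is impossible, because the first and last vectors are non-zero and have disjoint supports.

A PMAS restricts to every subgame, so it remains to consider the deletion of one vertex.
Deleting $u$ or $v$ leaves a single edge, and then any split is confluent.
Suppose that $k\in\{1,\dots,n\}$ is deleted.
Each remaining edge of weight $1$ contains exactly one number $i$.
Let it pay $1$ to $u$ if $i<k$, and $1$ to $v$ if $i>k$.
Let each edge of weight $2$ pay $1$ to both $u$ and $v$.

Consider two intersecting edges.
If one has weight $2$, or if both have weight $1$ and pay the same vertex, then one of them dominates both.
Otherwise their union is $\{u,v,i,j\}$ with $i<k<j$, and this is an edge that dominates both.
The split is thus confluent, and Lemma~\ref{lem:uncrossing} gives a PMAS.
\end{proof}

\subsection{A complete characterization for hypergraph matching games}
\label{subsec:characterization}

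Suppose that a matching $M_{ef}=M_{fe}$ of $H[e\cup f]$ has been chosen for each pair of distinct intersecting edges.
Consider the following system in the variables $p_{e,i}$ with $i\in e\in E$:
\begin{equation}
\label{eq:system}
\begin{aligned}
p_{e,i}&\geq0 &&\text{for } i\in e\in E,\\
\sum_{i\in e}p_{e,i}&=w_e &&\text{for } e\in E,\\
p_{e,i}&\leq\sum_{g\in M_{ef}:\,i\in g}p_{g,i} &&\text{for distinct intersecting } e,f\in E \text{ and } i\in e.
\end{aligned}
\end{equation}
Its solutions are the splits in which each $M_{ef}$ dominates $e$ and $f$.
It has $\sum_e|e|$ variables, $O(|V||E|^2)$ constraints, and coefficients in $\{0,\pm1\}$.

\begin{theorem}
\label{thm:main}
Let $H$ be a weighted hypergraph.
For each pair of distinct intersecting edges $e,f$, let $M_{ef}$ be any maximum weight matching of $H[e\cup f]$.
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
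\item $\Gamma_H$ is population monotonic.
\item $H$ has a confluent split.
\item System~\eqref{eq:system} has a solution.
\end{enumerate}
Moreover, the PMASes of $\Gamma_H$ are exactly the families $\X^p$ for which $p$ solves~\eqref{eq:system}.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iii).
Let $\X$ be a PMAS and take $p$ from Lemma~\ref{lem:split}, so that $\X=\X^p$.
For distinct intersecting edges $e,f$, that lemma gives $\bp_e\leq\bx^p_{e\cup f}=\bp_{M_{ef}}$.
Hence $p$ solves~\eqref{eq:system}.

(iii)$\Rightarrow$(ii).
Every solution of~\eqref{eq:system} is a confluent split, as the matchings $M_{ef}$ show.

(ii)$\Rightarrow$(i).
By Lemma~\ref{lem:uncrossing}, $\X^p$ is a PMAS for every confluent split $p$.

The three steps together also prove the last assertion.
\end{proof}

\begin{corollary}
\label{cor:algorithm}
Given any weighted hypergraph $H$, one can decide in strongly polynomial time whether $\Gamma_H$ is population monotonic and, if so, find a split $p$ such that $\X^p$ is a PMAS.
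One can also decide in strongly polynomial time whether a given rational vector extends to a PMAS.
\end{corollary}

\begin{proof}
Compute the matchings $M_{ef}$ by Lemma~\ref{lem:oracle}, without checking that they have maximum weight, and solve~\eqref{eq:system} by the algorithm of Tardos.
If $\Gamma_H$ is population monotonic, the matchings do have maximum weight, so the system is feasible by Theorem~\ref{thm:main}.
Conversely, a solution $p$ is confluent whichever matchings were used, so $\X^p$ is a PMAS by Lemma~\ref{lem:uncrossing}.

For the second assertion we may assume that $\Gamma_H$ is population monotonic.
Lemma~\ref{lem:oracle} then gives a maximum weight matching $M$ of $H$.
For every solution $p$, the vectors $\bp_M\leq\bx^p_N$ have the same coordinate sum and are therefore equal.
By Theorem~\ref{thm:main}, a vector $\boldsymbol{y}$ extends to a PMAS if and only if~\eqref{eq:system} stays feasible when the equations $\bp_M=\boldsymbol{y}$ are added.
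\end{proof}

For uniform hypergraphs, and in particular for multi-sided assignment games, confluence forces a structure that generalizes the double-star.

\begin{corollary}
\label{cor:uniform}
Let $H$ be a connected $r$-uniform hypergraph with at least one edge.
Then $\Gamma_H$ is population monotonic if and only if there is a split in which any two intersecting edges are dominated by a single edge inside their union.
In such a split, every maximum weight edge $e^*$ dominates all edges.
Consequently, if a PMAS exists, then $e^*$ meets all edges, and no PMAS ever pays a vertex outside $e^*$.
\end{corollary}

\begin{proof}
The union of two intersecting edges has fewer than $2r$ vertices, so a matching inside it has at most one edge.
The first assertion now follows from Theorem~\ref{thm:main}.

Suppose that $e^*$ dominates $e$ and that $f$ intersects $e$.
Let $g$ be an edge that dominates $e$ and $f$.
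Both $g$ and $e^*$ contain the non-empty support of $\bp_e$, so some edge $h$ dominates $g$ and $e^*$.
From $\bp_h\geq\bp_{e^*}$ and $w_h\leq w_{e^*}$ we get $\bp_h=\bp_{e^*}$.
Thus $\bp_f\leq\bp_g\leq\bp_{e^*}$.
Since $e^*$ dominates itself and $H$ is connected, $e^*$ dominates all edges.
The last assertion follows because every PMAS equals $\X^p$ for a confluent split $p$.
\end{proof}

The case $r=2$ gives the theorem of Xiao and Fang.
If the game is population monotonic, take a confluent split and a maximum weight edge $uv$.
Every other edge meets $uv$ in one vertex and pays its whole weight to that vertex.
So the other edges at $u$ weigh at most $p_{uv,u}$ and those at $v$ weigh at most $p_{uv,v}$, and these two bounds add up to $w_{uv}$.
Conversely, in a double-star with dominant pair $u,v$, let every edge other than $uv$ pay its weight to its center, and split $w_{uv}$ so that $uv$ dominates all edges.
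If the union of two intersecting edges contains $u$ and $v$, both are dominated by $uv$.
Otherwise they have the same center, and the heavier one dominates both.

\section{Population monotonicity with capacities}
\label{sec:capacities}

A $b$-matching game can have exponentially many essential coalitions, so Corollary~\ref{cor:algorithm} does not give a polynomial test for it.
Subsection~\ref{subsec:girth} gives an explicit criterion in the absence of triangles.
Subsection~\ref{subsec:hard} shows that the general problem is hard.

\subsection{A characterization without triangles}
\label{subsec:girth}

We say that $H$ has \emph{girth at least four} if every edge has at least two vertices, any two edges share at most one vertex, and no three edges meet pairwise in three distinct vertices.
For a simple graph, this means that it has no triangle.

A vertex $v$ is \emph{congested} if it lies in more than $b_v$ edges.
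In that case let $\sigma_v$ be the $(b_v+1)$-th largest weight of an edge at $v$, counted with multiplicity.
For all other vertices let $\sigma_v=0$.
An edge $e$ is \emph{dominant} if $w_e\geq\sum_{v\in e}\sigma_v$.
This adapts the dominant pairs of~\cite{XF22} to capacities.

\begin{lemma}
\label{lem:threshold}
Let $H$ have girth at least four, and let $\X$ be a PMAS of $\Gamma_{H,b}$.
Then $x_{e,v}\geq\min\{w_e,\sigma_v\}$ whenever $v\in e\in E$.
\end{lemma}

\begin{proof}
We may assume that $v$ is congested.
Choose a set $F$ of $b_v$ edges at $v$, all different from $e$ and of weight at least $\sigma_v$.
Let $T$ be the union of the edges in $F\cup\{e\}$, and let $R=e\setminus\{v\}$.

We claim that $H[T]$ has no edge $g\notin F\cup\{e\}$.
Two vertices $i,j$ of such an edge could not lie in a common edge of $F\cup\{e\}$.
So they would both differ from $v$ and lie in distinct edges $f,f'\in F\cup\{e\}$.
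Then $f,f',g$ would meet pairwise in $v,i,j$, which is excluded.

A $b$-matching of $H[T]$ omits at least one of its $b_v+1$ edges, so
\[
\gamma(T)\leq w(F)+w_e-\min\{w_e,\sigma_v\}.
\]
The set $F$ is a $b$-matching that avoids $R$, so $\gamma(T\setminus R)\geq w(F)$.
Lemma~\ref{lem:marginal} gives $\bx_e(R)\leq w_e-\min\{w_e,\sigma_v\}$, and the lemma follows from $\bx_e(e)\geq w_e$.
\end{proof}

\begin{theorem}
\label{thm:capacities}
Let $H$ have girth at least four.
The game $\Gamma_{H,b}$ is population monotonic if and only if every edge with at least two congested vertices is dominant.
The condition is sufficient for every hypergraph.
\end{theorem}

\begin{proof}
$(\Longrightarrow)$.
Let $e$ have at least two congested vertices.
It is the only edge of $H[e]$, so $\gamma(e)=w_e$.
Lemma~\ref{lem:threshold} gives $\sum_{v\in e}\min\{w_e,\sigma_v\}\leq w_e$.
At least two terms are positive, so every term is smaller than $w_e$ and hence equals $\sigma_v$.
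Thus $e$ is dominant.

$(\Longleftarrow)$.
Call an edge $e$ \emph{heavy} if $w_e>\sigma_v$ for all $v\in e$, and \emph{light} otherwise.
Each vertex $v$ lies in at most $b_v$ heavy edges.
We define a split $p$.
A light edge $e$ contains a congested vertex $v$ with $w_e\leq\sigma_v$.
It contains no second congested vertex, because dominance would then give $w_e>\sigma_v$.
Let it pay $w_e$ to $v$.
A heavy edge $e$ is dominant, either by hypothesis or because it has at most one congested vertex.
Let it pay at least $\sigma_v$ to each $v\in e$.

For $v\in S$, let $x_{S,v}$ be the sum of the $b_v$ largest payments to $v$ by the edges of $H[S]$ at $v$, or of all these payments if there are fewer.
This family is monotone.
Every $b$-matching $M$ of $H[S]$ satisfies
\begin{equation}
\label{eq:top}
w(M)=\sum_{v\in S}\sum_{e\in M}p_{e,v}\leq\bx_S(S).
\end{equation}
For efficiency it suffices to find one that gives equality.

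Let $M$ contain all heavy edges of $H[S]$.
For each congested $v\in S$, add the light edges of $H[S]$ at $v$ in order of non-increasing weight, until they run out or $v$ is covered $b_v$ times.
Each light edge has only one congested vertex, and the other vertices cannot exceed their capacities, so $M$ is a $b$-matching.
A congested vertex $v$ is paid at least $\sigma_v$ by each heavy edge at $v$, and $w_e\leq\sigma_v$ by each light edge $e$ at $v$.
Hence it receives $x_{S,v}$ from $M$.
Any other vertex $v\in S$ is paid only by heavy edges, so it also receives $x_{S,v}$.
Thus equality holds in~\eqref{eq:top}.
\end{proof}

The condition can be checked by sorting the edges at each vertex.
In particular, it decides population monotonicity for all multiple partners assignment games of~\cite{Soto92}.

\subsection{Hardness in general graphs}
\label{subsec:hard}

The problem is hard even if the graph is one vertex away from being bipartite.

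\begin{theorem}
\label{thm:hard1}
It is coNP-hard to decide whether the $b$-matching game on a graph is population monotonic, even if all weights are in $\{1,2\}$ and the deletion of one vertex makes the graph bipartite.
\end{theorem}

\begin{proof}
A vertex set $D$ of a graph is a \emph{dominating set} if every vertex outside $D$ has a neighbor in $D$.
It is NP-complete to decide whether a bipartite graph $B$ with vertex set $U$ has a dominating set of size at most $k$~\cite{Bert84}.
We may assume that $B$ has no isolated vertices and that $1\leq k<|U|$.

Give the edges of $B$ weight $2$.
Form $G$ by adding three vertices $z,y,y'$ and the following edges of weight $1$: the edge $zv$ for each $v\in U$, the edge $zy$, and the edge $yy'$.
The capacities are
\[
b_v=\deg_B(v)\quad(v\in U),\qquad b_z=|U|-k,\qquad b_y=b_{y'}=1.
\]
The graph $G-z$ is bipartite.
We show that $\Gamma_{G,b}$ has a PMAS if and only if $B$ has no dominating set of size at most $k$.

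Suppose that there is such a set $D$, and enlarge it to size exactly $k$.
Let $T=(U\setminus D)\cup\{z\}$.
Each vertex of $U\setminus D$ has a neighbor in $D$, so the set of all edges of $G[T]$ is a $b$-matching.
It contains every edge of $B$ inside $T$ and $b_z$ edges at $z$.
Hence $\gamma(T\cup\{y\})=\gamma(T)$.
Also $\gamma(\{z,y,y'\})=\gamma(\{y,y'\})$.
By Lemma~\ref{lem:marginal}, a PMAS would pay nothing to $y$ and nothing to $z$ in the coalition $\{y,z\}$, whose profit is $1$.
So there is no PMAS.

Now suppose that every dominating set has more than $k$ vertices.
Let $W=U\cup\{y\}$.
Define $x_{S,v}=\min\{b_v,\deg_{G[S]}(v)\}$ for $v\in S\cap W$, and pay nothing to $z$ and $y'$.
This family is monotone.
The weight of each edge equals the number of its ends in $W$, so $\gamma(S)\leq\bx_S(S)$.

For the reverse inequality, let $A$ be the set of vertices of $S\cap U$ that have a neighbor in $U\setminus S$.
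Then $U\setminus A$ is a dominating set of $B$, so $|A|\leq b_z-1$.
Take all edges of $B$ inside $S$.
If $z\in S$, add the edges $zv$ with $v\in A$.
If $G[S]$ has an edge at $y$, add one such edge.
The result is a $b$-matching that covers each $v\in S\cap W$ exactly $x_{S,v}$ times, so its weight is $\bx_S(S)$.
Hence the family is a PMAS.
\end{proof}

With repeated edges, a single triangle is enough.
The reduction stores numbers in the capacities of leaves, as Gangam et al.~\cite{GTV25} do in their work on core membership.

\begin{theorem}
\label{thm:hard2}
It is coNP-hard to decide whether a $b$-matching game with repeated edges and capacities written in binary is population monotonic, even if all weights are in $\{1,2\}$ and the graph is a triangle with pendant edges.
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_n,K$ be positive integers with $K\leq A=\sum_i a_i$.
It is NP-complete to decide whether some subset of the $a_i$ has sum $K$~\cite{GJ79}.
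Put $c=2A$.
The vertices are $u,v,y,y',1,\dots,n$, with capacities
\[
b_u=c+K,\qquad b_v=b_y=c,\qquad b_{y'}=1,\qquad b_i=a_i\quad(1\leq i\leq n).
\]
The edges $uv$ and $ui$ for $1\leq i\leq n$ have weight $2$.
The edges $uy$, $vy$ and $yy'$ have weight $1$.

For a coalition $S$, let $s$ be the sum of the $a_i$ with $i\in S$.
Let $\theta=1$ if $y'\in S$, and $\theta=0$ otherwise.
If $u\notin S$, then $\gamma(S)$ is $c$ when $v,y\in S$, is $\theta$ when $y\in S$ and $v\notin S$, and is $0$ when $y\notin S$.
If $u\in S$, then
\begin{equation}
\label{eq:values}
\gamma(S)=
\begin{cases}
2s & \text{if } v\notin S,\ y\notin S,\\
2c+2\min\{s,K\} & \text{if } v\in S,\ y\notin S,\\
c+s+\min\{s,K+\theta\} & \text{if } v\notin S,\ y\in S,\\
2c+s+K+\theta & \text{if } v\in S,\ y\in S.
\end{cases}
\end{equation}
In the first two cases all edges contain $u$ and have weight $2$, which gives the stated values.
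In the third case, if the edges $ui$ are used $\ell\leq s$ times in total, the best value is $2\ell+\min\{c,\,c+K-\ell+\theta\}$, and this is largest for $\ell=s$.
In the fourth case, the weight of each edge is the number of its ends other than $y$, so $\gamma(S)\leq b_u+b_v+s+\theta$.
To attain this bound, saturate all leaves in $S$.
If $s\leq K$, add $c$ copies of $uv$ and $K-s$ copies of $uy$.
If $s>K$, add $c+K-s$ copies of $uv$ and $s-K$ copies of $vy$.
Then $y$ is covered $|s-K|+\theta\leq A+1\leq c$ times, and all other vertices of $S$ are saturated.

Suppose that $\sum_{i\in I}a_i=K$ for some $I$, and that $\X$ is a PMAS.
By~\eqref{eq:values}, we have $\gamma(I\cup\{u,v,y\})=\gamma(I\cup\{u,v\})$, so Lemma~\ref{lem:marginal} gives $x_{\{v,y\},y}\leq0$.
It also gives $x_{\{v,y\},v}\leq\gamma(\{v,y,y'\})-\gamma(\{y,y'\})=c-1$.
This contradicts $\gamma(\{v,y\})=c$.

Suppose instead that $s\neq K$ for every coalition.
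We define payments to the members of $S$.
The leaves $y',1,\dots,n$ get $0$.
Player $y$ gets $1$ if it has a neighbor in $S$, and $0$ otherwise.
Player $v$ gets $c$ if $u\in S$, gets $c-1$ if $u\notin S$ and $y\in S$, and gets $0$ otherwise.
Player $u$ gets
\[
x_{S,u}=
\begin{cases}
2s & \text{if } v\notin S,\ y\notin S,\\
c+2\min\{s,K\} & \text{if } v\in S,\ y\notin S,\\
c-1+s+\min\{s,K+\theta\} & \text{if } v\notin S,\ y\in S,\\
c-1+s+K+\theta & \text{if } v\in S,\ y\in S.
\end{cases}
\]
These payments add up to $\gamma(S)$, and monotonicity is clear except for $u$.
Each of the four expressions is non-decreasing in $s$ and $\theta$.
The first is at most the second and the third, because $2s\leq c$ and $s\leq c-1$.
The third is at most the fourth.
The fourth minus the second equals $|s-K|-1+\theta\geq0$.
So adding any one player never lowers the payment to $u$, and the family is a PMAS.
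\end{proof}

\section{Total balancedness}
\label{sec:TB}

A population monotonic game is totally balanced, because each $\bx_S$ lies in the core of the subgame on $S$.
Deng et al.~\cite{DINZ00} study total balancedness for matching games with unit weights.
We show that Corollary~\ref{cor:algorithm} has no counterpart for this weaker property unless $\mathrm{P}=\mathrm{NP}$, even on graphs.
The construction adapts the layered graph used by Gabow et al.~\cite{GMO76} for paths that avoid forbidden pairs.

\begin{theorem}
\label{thm:TB}
It is coNP-complete to decide whether the matching game on a weighted graph is totally balanced, even if all weights are in $\{1,2\}$.
\end{theorem}

\begin{proof}
The problem is in coNP, because the core of any given subgame can be tested for emptiness in polynomial time~\cite{BKP12}.

Take a 3-SAT formula with $m$ clauses of three literals each.
Create vertices $s_0,\dots,s_m$.
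For each occurrence $o$ of a literal in clause $j$, join $s_{j-1}$ to $s_j$ by a new path $P_o$ with $4m$ edges.
Add the edge $s_0s_m$.
All these edges have weight $1$.
For each pair $o,o'$ of occurrences of complementary literals, add an edge of weight $2$ between an inner vertex of $P_o$ and an inner vertex of $P_{o'}$.
Each path has at least $3m$ inner vertices, so we can choose the edges of weight $2$ to be pairwise disjoint.
Call the resulting graph $G$.

All paths $P_o$ have even length.
Hence the odd cycles formed by edges of weight $1$ are exactly those that consist of $s_0s_m$ and one path $P_o$ from each clause.
The vertex set of such a cycle spans no edge of weight $2$ if and only if no two of the chosen literals are complementary.

If the formula is satisfiable, choose a true literal in each clause.
The vertex set $S$ of the corresponding cycle induces an odd cycle with unit weights.
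Adding the core inequalities of its edges gives $\bx(S)\geq|S|/2>\gamma(S)$.
So this subgame has an empty core.

Now let the formula be unsatisfiable, and let $S$ be any non-empty coalition.
Let $M_2$ be the set of edges of weight $2$ in $G[S]$, and obtain $S'$ from $S$ by deleting their ends.
Then $G[S']$ has only edges of weight $1$.
It is bipartite, since an odd cycle in it would give a satisfying assignment.
By K\H{o}nig's theorem, $G[S']$ has a matching $M_1$ and a vertex cover $C$ of the same size.
Let $\bx$ be the incidence vector of $C\cup(S\setminus S')$.
Every edge $ij$ of $G[S]$ satisfies $x_i+x_j\geq w_{ij}$, so $\bx(R)\geq\gamma(R)$ for all $R\subseteq S$.
Moreover, $\bx(S)=w(M_1\cup M_2)\leq\gamma(S)$.
Thus $\bx$ lies in the core of the subgame on $S$, and the game is totally balanced.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Population monotonicity of a hypergraph matching game is governed by pairs of intersecting edges, and it can be decided in strongly polynomial time from the list of edges.
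The double-star theorem of Xiao and Fang is the case in which all edges have size two.
In this respect population monotonicity behaves like convexity, while the weaker properties of total balancedness and core non-emptiness are hard to test.

Several cases with capacities remain open.
Both reductions in Subsection~\ref{subsec:hard} use unbounded capacities, and we do not know the complexity for general graphs when the capacities are bounded by a constant larger than one.
We also do not know whether the two problems lie in coNP.
Theorem~\ref{thm:capacities} does not cover repeated edges, even on bipartite graphs.
Finally, Proposition~\ref{prop:obstructions} leaves open whether minimal forbidden structures have bounded size when all edges have at most three vertices.

\end{document}
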